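# Sharpness-Aware Minimization with Z-Score Filtering: A Fourth-Root Law for the Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Z-Score Filtered Sharpness-Aware Minimization (ZSharp) uses one minibatch three times: to select a mask, to ascend, and to descend. The descent gradient is therefore biased. Existing analyses of SAM control this bias through the largest per-example smoothness constant $\Lambda$, which can be far above the smoothness $\beta$ of the average loss. We show that, with batch size $b$ and a fixed number of layers, ZSharp is governed by $\beta+\widetilde O(\Lambda b^{-1/4})$, in every dimension and at every percentile. This enlarges the admissible ascent radius and reduces the $\Lambda$-dependent error floor from order $b^{-1}$ to order $b^{-3/2}$, up to logarithms. A lower bound for the Z-score rule matches both statements up to logarithms. If the mask is chosen before the batch is drawn, which includes unfiltered SAM, the constant improves to $\beta+5\Lambda b^{-1/2}$.

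## 1 Introduction

Sharpness-Aware Minimization (SAM) [2] evaluates the gradient after a short ascent step. Yun [1] proposed ZSharp, which ascends only along coordinates whose layer-wise Z-scores are large in absolute value. The main theorem of [1] concerns a $\beta$-smooth loss $L$, an unnormalized ascent radius $r\le 1/(2\beta)$ and a step size $\eta\le1/(4\beta)$. It states

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla L(w_t)\|^2\le \frac{4\,(L(w_0)-\mathbb EL(w_T))}{\eta T}+\big(8\beta^2r^2+4\eta\beta\big)\frac{\sigma_\Omega^2}{b},\tag{1}
$$

where $\sigma_\Omega^2/b$ bounds the mean-square error of the filtered gradient. We call the part of such a bound that remains when $\eta\to0$ and $\eta T\to\infty$ its *floor*.

**Existing Problem.** The proof of (1) treats the descent gradient as unbiased at the perturbed point. This is valid for a fresh batch, but ZSharp reuses its batch, and then (1) can fail (Remark 8). The known treatments of batch reuse in SAM replace $\beta$ by the per-example constant $\Lambda$ [3, 4]. They require $r=O(1/\Lambda)$ however large the batch is.

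Averaging over a batch should weaken the influence of individual examples, but the two standard ways to prove this do not apply directly. Uniform convergence depends on the dimension. Leave-one-out stability is obstructed by the mask, which is discontinuous and has data-dependent thresholds.

**Our idea.** Within a layer, the mask is determined by comparisons between linear functions of the sample gradients. We show that such comparisons produce few patterns on a random face of the Boolean cube. Once most of the batch is known, the filtered gradient therefore has a short approximate description. Chaining these descriptions gives three results.

1. ZSharp satisfies a bound of the form (1) with the effective smoothness $\beta+\widetilde O(\Lambda b^{-1/4})$, for every $\eta<1/\beta$ (Theorem 5).
2. The exponent $1/4$ is optimal, both for the admissible radius and for the floor (Theorem 7).
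3. For unfiltered SAM, or with the mask of the previous iteration, the effective smoothness is at most $\beta+5\Lambda b^{-1/2}$ (Theorem 5).

## 2 Methodology

**Preliminaries.** Let $L(w)=\mathbb E_z\ell(w;z)$ on $\mathbb R^d$, with the coordinates divided into $N$ layers. A batch $B$ consists of $b$ independent samples, and $L_B$ is their average loss. Put $\lambda=1+\log b$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The letter $C$ denotes absolute constants, and $\mathbb E_t$ conditions on everything before iteration $t$.

### 2.1 Sharpness-Aware Minimization

For masks $m_t\in\{0,1\}^d$ we study

$$
w_{t+1/2}=w_t+r\,m_t\odot\nabla L_{B_t}(w_t),\qquad w_{t+1}=w_t-\eta\nabla L_{B_t'}(w_{t+1/2}).\tag{2}
$$

The theorem in [1] prints the descent step as starting from $w_{t+1/2}$. Its algorithm and its proof both start from $w_t$, and we follow them.

### 2.2 Z-Score Filtered Ascent Step

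The Z-score of a coordinate $v_j$ is its deviation from the layer mean divided by the layer standard deviation. We set it to zero in a constant layer. ZSharp keeps the coordinates whose absolute Z-score strictly exceeds the $Q_p$-th percentile. We take this percentile to be the $(k+1)$-st largest value, for any fixed $k$ with $|k-(1-Q_p)d|\le1$. Linearly interpolated percentiles give masks of this form.

Call $m$ a *threshold mask* for $v$ if, in each layer, the dropped coordinates are exactly those whose value lies in some interval, possibly empty. The intervals may depend on the data in any way. The Z-score mask is a threshold mask, whether the percentile is global or per layer. So is the all-ones mask that [1] uses when the filtered gradient vanishes.

We consider three schemes.

- **(Z) ZSharp.** $B_t'=B_t$, and $m_t$ is a threshold mask for $\nabla L_{B_t}(w_t)$, measurable in $B_t$ and the past.
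- **(P) Predictable mask.** $B_t'=B_t$, and $m_t$ is fixed before $B_t$ is drawn.
- **(F) Fresh batch.** $B'_t$ is drawn independently after the ascent step, and $m_t$ is arbitrary.

## 3 Theoretical Analysis

The proofs for this section are in Appendix C.

**Assumption 1 (Smoothness).** $\nabla L$ is $\beta$-Lipschitz.

**Assumption 2 (Stochastic gradients).** For all $w$, $\mathbb E\nabla\ell(w;z)=\nabla L(w)$ and $\mathbb E\|\nabla \ell(w;z)-\nabla L(w)\|^2\le\sigma^2$.

**Assumption 3 (Per-example smoothness).** Every $\nabla\ell(\cdot;z)$ is $\Lambda$-Lipschitz, where $\Lambda\ge\beta$.

Assumption 3 is the one used in [3, 4], and scheme (F) does not need it. We assume neither unbiasedness nor a variance bound for the filtered gradient.

Let $\epsilon$ be uniform on $\{\pm1\}^b$. Independently, let $I\subseteq\{1,\dots,b\}$ contain each index independently with probability $\rho$. We call
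$$K=\{x\in[-1,1]^b: x_i=\epsilon_i\text{ for all }i\notin I\}$$
a *$\rho$-random face*.

**Lemma 1 (Patterns on a random face).** Let $\rho\in[1/b,1]$, and let $f_1,\dots,f_n$ be affine functions on $\mathbb R^b$ with $20n\rho\sqrt{b\lambda}\le1$. As $x$ ranges over the vertices of $K$, the expected number of distinct vectors $(\mathbf 1\{f_j(x)>0\})_{j\le n}$ is at most $2$.

**Lemma 2 (Filtered sums).** Let $v(\epsilon)=a_0+\sum_{i=1}^b\epsilon_ia_i\in\mathbb R^d$ and $S^2=\sum_{i=0}^b\|a_i\|^2$. Let $\psi_i:\mathbb R^d\to\mathbb R^d$ be $1$-Lipschitz with $\psi_i(0)=0$. Put
$$u=m(\epsilon)\odot v(\epsilon),\qquad F=\frac1b\sum_{i=1}^b\epsilon_i\psi_i(u).$$

(a) If $m(\epsilon)$ is a threshold mask for $v(\epsilon)$ for every $\epsilon$, then $\|F\|_{L^2}\le C\sqrt N\lambda^3b^{-1/4}S$.

(b) If $m$ does not depend on $\epsilon$, then $\|F\|_{L^2}\le(1+\sqrt2)\,b^{-1/2}S$.

With a sufficiently large absolute constant $C$, define the *effective smoothness*

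$$
\bar\beta=\begin{cases}\min\{\Lambda,\ \beta+C\sqrt N\lambda^3\,\Lambda b^{-1/4}\}&\text{in (Z)},\\ \min\{\Lambda,\ \beta+5\Lambda b^{-1/2}\}&\text{in (P)},\\ \beta&\text{in (F)}.\end{cases}\tag{3}
$$

**Lemma 3 (Effect of the ascent step).** Under Assumptions 1–3, $\nabla L_{B'_t}(w_{t+1/2})=\nabla L(w_t)+\xi_t+e_t$, where
$$\mathbb E_t\xi_t=0,\qquad \mathbb E_t\|\xi_t\|^2\le\frac{\sigma^2}b,\qquad \mathbb E_t\|e_t\|^2\le r^2\bar\beta^2\,\mathbb E_t\|\nabla L_{B_t}(w_t)\|^2.$$

**Lemma 4 (Descent).** If also $0<\eta\beta<1$, then
$$\mathbb E_tL(w_{t+1})\le L(w_t)-\frac\eta2(1-r^2\bar\beta^2)\|\nabla L(w_t)\|^2+\frac\eta2\Big(r^2\bar\beta^2+\frac{\eta\beta}{1-\eta\beta}\Big)\frac{\sigma^2}b.$$

**Theorem 5 (Convergence).** Let Assumptions 1–3 hold, with $0<\eta<1/\beta$ and $0\le r<1/\bar\beta$. In each of the three schemes,

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla L(w_t)\|^2\le\frac1{1-r^2\bar\beta^2}\left[\frac{2\,(L(w_0)-\mathbb EL(w_T))}{\eta T}+\Big(r^2\bar\beta^2+\frac{\eta\beta}{1-\eta\beta}\Big)\frac{\sigma^2}{b}\right].\tag{4}
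$$

In scheme (F), where the argument of [1] applies, (4) doubles the range of $r$ and quadruples that of $\eta$. On the original range it has the constants $8/3,\ 4/3,\ 16/9$ in place of $4,\ 8,\ 4$. Appendix C.5 gives versions under the noise conditions of [1] and [4].

**Corollary 6 (Varying parameters).** Suppose also that $L$ is bounded below. Let $\eta_t,r_t,b_t$ be deterministic, and put $\alpha_t=r_t\bar\beta(b_t)$. Assume $\limsup\alpha_t<1$, $\limsup\eta_t\beta<1$, $\sum_t\eta_t=\infty$, and
$$\sum_{t<T}\eta_t\,\frac{\alpha_t^2+\eta_t}{b_t}=o\Big(\sum_{t<T}\eta_t\Big).$$
Then $\liminf_t\mathbb E\|\nabla L(w_t)\|^2=0$. In particular, this holds for all constant $r,\eta\in(0,1/\beta)$ whenever $b_t\to\infty$, whatever the value of $\Lambda$.

## 4 Worst-Case Results

The next theorem concerns the Z-score rule itself, at any prescribed percentile. It is proved in Appendix D.

**Theorem 7 (Lower bound).** For each $Q_p\in(0,1)$ there are $c>0$ and $b_0$ with the following property. Let $b\ge b_0$, $0<\beta\le\Lambda$, $r,\sigma>0$ and $T\ge1$. Put
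$$\underline\alpha=c\,r\,(\beta+\Lambda b^{-1/4}),$$
and let $G>0$ satisfy $G\le\underline\alpha\,(G+\sigma/\sqrt b)$. Then there is a one-layer finite-sum problem satisfying Assumptions 1–3, with $L(w_0)-\inf L\le20G^2/\beta$, on which ZSharp with any step sizes satisfies
$$\mathbb P\big(\|\nabla L(w_t)\|=G\text{ for all }t\le T\big)\ge\tfrac12.$$

**Results.** The bound on the initial gap does not depend on $T$. If $\underline\alpha<1$, every dimension-free floor is therefore at least $\frac12\big(\frac{\underline\alpha}{1-\underline\alpha}\big)^2\sigma^2/b$. If $\underline\alpha\ge1$, then $G$ is arbitrary and no finite dimension-free floor exists.

For one layer and fixed $Q_p$, Theorems 5 and 7 thus identify the critical radius as $(\beta+\Lambda b^{-1/4})^{-1}$, within a factor $O(\log^3b)$. For $r\bar\beta\le1/2$ they identify the floor within a factor $O(\log^6b)$.

| Analysis with a reused batch | Order of admissible $r$ | Order of the floor |
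|---|---|---|
| Unfiltered SAM [3] | $1/\Lambda$ | $r^2\Lambda^2\sigma^2/b$ |
| Unfiltered SAM [4, Prop. 3.6] | $1/\Lambda$ | $r\Lambda\sigma^2/b$ |
| Unfiltered SAM or predictable mask, Theorem 5 | $1/(\beta+\Lambda b^{-1/2})$ | $r^2(\beta^2+\Lambda^2b^{-1})\sigma^2/b$ |
| ZSharp, Theorems 5 and 7 | $1/(\beta+\Lambda b^{-1/4})$ | $r^2(\beta^2+\Lambda^2b^{-1/2})\sigma^2/b$ |

*Table 1: Guarantees under Assumptions 1–3. The last row omits logarithms and treats $N$ as fixed.*

**Hyperparameter Tuning.** Take the radius $r=1/(2\beta)$ allowed in (1). One-layer ZSharp needs a batch of order $(\Lambda/\beta)^4$ to have a finite dimension-free floor, and this size suffices up to logarithms. With the previous iteration's mask, $b\ge100(\Lambda/\beta)^2$ already gives $r\bar\beta\le3/4$ and a floor of at most $\frac97\sigma^2/b$. Delaying the mask costs no additional gradient evaluation.

**Remark 8.** With a reused batch, (1) does not follow from smoothness of $L$ and the filtered variance bound. Appendix D ends with a counterexample.

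## 5 Conclusion

Computing the Z-score mask from the current batch gives an effective smoothness of $\beta+\Lambda b^{-1/4}$, up to logarithms. Choosing the mask in advance gives $O(\beta+\Lambda b^{-1/2})$. Like (1), these results concern unnormalized ascent and a plain gradient update.

We do not claim that the factor $\sqrt N\log^3b$ is optimal. Because of it, the gain over $\Lambda$ in scheme (Z) is a large-batch statement. The lower bound uses a dimension that grows with $T$, so it concerns dimension-free guarantees.

# Appendix

## A Overview

**(A) Counting.** Each additional hyperplane makes it much less likely that an intersection of hyperplanes meets a random face. This gives Lemma 1.

**(B) Prediction.** Hide a fraction $\rho$ of the signs. By Lemma 1, $O(N\log b)$ bits then describe the filtered gradient with relative squared error $\widetilde O(\rho\sqrt b)$.

**(C) Chaining.** Each dyadic value of $\rho$ contributes $\widetilde O\big(\sqrt{N/(\rho b)}\cdot(\rho\sqrt b)^{1/2}\big)=\widetilde O(\sqrt Nb^{-1/4})$. This gives Lemma 2, and symmetrization transfers it to minibatches.

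**(D) Lower bound.** Z-score filtering can place the perturbations of any two batches at relative distance of order at least $b^{-1/4}$. Each example can then recognize the batches containing it and cancel the true gradient at their perturbed points.

## B Related Works

The closest stochastic analyses are [3, 4]. Both treat a reused batch through per-example smoothness. The analysis in [4] also covers non-uniform sampling, which we do not.

For deterministic unnormalized SAM, Khanh et al. [5] view the perturbation as a relative gradient error. Adly and Le [6, Theorem 6] prove the noiseless, unfiltered form of (4) for $r\beta<1$, and Lemma 4 is a stochastic version of their descent estimate. Oikonomou and Loizou [7] treat generalized smoothness in the deterministic setting. Floors for normalized SAM are studied in [8], and sparse perturbations with periodically refreshed masks in [9]. For extragradient, Yoon and Loizou [10] show that same-sample guarantees rely on sample-wise Lipschitz conditions that independent samples do not need. To our knowledge, the batch-size dependence in (3) and the matching lower bound are new.

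Several techniques are borrowed.

- Telescoping over nested parts of a sample comes from the theory of uniform stability [11, 12], as does the leave-one-out calculation in Lemma 2(b).
- We use ghost-sample symmetrization in the conditional form of [13].
- Bounding prediction error by the chain rule for entropy follows [14].
- The one-hyperplane phenomenon behind Lemma 1 is the low sensitivity of halfspaces [15, 16]. The reduction from cells to intersections is deletion–restriction [17].
- Losses that recognize the training sample in high dimension appear in [18, 19].

## C Theoretical Analysis: Proof of Convergence

For a function $f$ on a Boolean cube, write $D_if=\frac12(f|_{x_i=1}-f|_{x_i=-1})$.

### C.1 Proof of Lemma 1

Assume $n\ge1$, so that $y:=\rho\sqrt{b\lambda}\le1/20$. Write $K=\prod_iK_i$. The factors are independent. Each equals $[-1,1]$ with probability $\rho$, and each of $\{1\}$ and $\{-1\}$ with probability $(1-\rho)/2$.

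**General position.** Subtract a small positive constant from each $f_j$, and then perturb its coefficients slightly. This preserves all patterns on $\{\pm1\}^b$. We may therefore assume two conditions, each of which excludes only a null set of coefficients:

- (i) Every square submatrix of the matrix of linear coefficients is nonsingular.
- (ii) No $D$ of the functions vanish together at a point with fewer than $D$ coordinates outside $\{\pm1\}$.

**From patterns to intersections.** For $J\subseteq\{1,\dots,n\}$ let $E_J=\{x:f_j(x)=0\text{ for all }j\in J\}$. On any convex set $K$, the number of strict sign patterns is at most $\#\{J:E_J\cap K\ne\emptyset\}$. This follows by induction on $n$. Indeed, by convexity, a pattern of $f_1,\dots,f_{n-1}$ has two extensions only if it also occurs on the convex set $K\cap\{f_n=0\}$.

Put $P_J=\mathbb P(E_J\cap K\neq\emptyset)$. We will prove
$$P_J\le(10y)^D\sqrt{D!},\qquad D=|J|.\tag{5}$$
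The lemma follows, because $\sum_JP_J\le\sum_{D\ge0}(10ny)^D\le2$.

**The law of the minimizer.** Clearly $P_\emptyset=1$, and $P_J=0$ for $|J|>b$ by (ii). Fix $J$ with $|J|=D\le b$, and fix $j\notin J$. Call $x\in E_J\cap[-1,1]^b$ *basic* if $A=\{i:|x_i|<1\}$ has exactly $D$ elements.

Every vertex of the polytope $E_J\cap K$ is basic. Condition (ii) gives $|A|\ge D$. If $|A|>D$, one could move both ways within $E_J\cap K$ along a direction supported on $A$.

By (i), the coordinates outside $A$ parametrize $E_J$. In these coordinates
$$f_j=\text{const}+\sum_{i\notin A}\nu_{A,i}x_i\quad\text{on }E_J.$$
Up to sign, each $\nu_{A,i}$ is a ratio of two nonzero minors. Let $s_{A,i}=\operatorname{sign}\nu_{A,i}$.

Near a basic point of $E_J\cap K$, the only constraints on these parameters are $x_i\in K_i$ for $i\notin A$. Hence a basic point $x$ minimizes $f_j$ on $E_J\cap K$ exactly when both of the following hold:

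- $A\subseteq I$.
- For every $i\notin A$, either $K_i=\{x_i\}$, or $i\in I$ and $x_i=-s_{A,i}$.

Such a minimum is strict, and hence unique. The same reasoning applies to the maximum. The probabilities that $x$ is the minimizer and the maximizer are therefore
$$p^-(x)=\rho^D\prod_{i\notin A}\frac{1-\rho s_{A,i}x_i}2,\qquad p^+(x)=\rho^D\prod_{i\notin A}\frac{1+\rho s_{A,i}x_i}2.$$

By (ii), $f_j$ vanishes at no basic point. So $E_{J\cup\{j\}}$ meets $K$ exactly when $E_J\cap K$ is nonempty, the minimum is negative, and the maximum is not. Summing over basic points gives
$$P_J=\sum_xp^-(x),\qquad P_{J\cup\{j\}}=\sum_{x:\,f_j(x)<0}\big(p^-(x)-p^+(x)\big).\tag{6}$$

**The recursion.** Let $\Gamma(x)=-\sum_{i\notin A}s_{A,i}x_i$ and $\tau=3\sqrt{b\lambda(D+1)}$. We have
$$\frac{p^+(x)}{p^-(x)}=\Big(\frac{1-\rho}{1+\rho}\Big)^{\Gamma(x)},\qquad \log\frac{1+\rho}{1-\rho}\le3\rho.$$
Thus $p^-(x)-p^+(x)\le3\rho\tau\,p^-(x)$ whenever $\Gamma(x)\le\tau$.

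For fixed $A$, the formula for $p^-/\rho^D$ defines a product law on the signs outside $A$, and each sign vector corresponds to at most one basic point. Under this law, $\Gamma$ is a sum of at most $b$ independent signs, and its mean is at most $\rho b\le\sqrt b$. Hoeffding's inequality bounds the probability of $\Gamma>\tau$ by $e^{-2\lambda(D+1)}$. The points with $\Gamma(x)>\tau$ therefore contribute at most
$$\binom bD\rho^Db^{-2(D+1)}\le\rho^{D+1}\le y^{D+1}$$
to (6). Consequently,
$$P_{J\cup\{j\}}\le9y\sqrt{D+1}\,P_J+y^{D+1},$$
and (5) follows by induction. ∎

### C.2 Proof of Lemma 2

**Part (a).** Always $\|F\|_{L^2}\le\|v\|_{L^2}=S$, so we may assume $b\ge16$ and $N\le b$.

**Step 1: approximation on a random face.** Fix $\rho\in[1/b,1]$, and let $K$ be the $\rho$-random face through $\epsilon$. Using independently sampled coordinates, we construct a vector $\tilde u$ with three properties:

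- (A1) $\mathbb E\|u-\tilde u\|^2\le C\lambda^3\rho\sqrt b\,S^2$.
- (A2) $\tilde u$ belongs to a list determined by $K$ and the sampled coordinates. With probability at least $1-b^{-6}$, the list has at most $b^{16N}$ elements.
- (A3) $\|\tilde u\|\le\sqrt{b+1}\,S$.

Let $n=\lfloor1/(20\rho\sqrt{b\lambda})\rfloor$. If $n=0$, then $\tilde u=0$ has all three properties. Suppose $n\ge1$. Then $4n\le b$ and $1/n\le40\rho\sqrt{b\lambda}$.

*Sampling.* Put $s_j^2=\sum_{i=0}^ba_{ij}^2$. In each layer, draw $n$ independent coordinates $j_1,\dots,j_n$ from the law $\mu(j)\propto s_j^2$ on that layer. A layer of zero total weight has $v\equiv0$, and there we set $\tilde u=0$. Fix one layer, and let $Y_t=m_{j_t}(\epsilon)$.

*Counting labels.* For each $t$, count the patterns of $(\mathbf 1\{v_{j_s}<v_{j_t}\})_{s\le n}$ over the vertices of $K$. Let $W_<$ be the sum of these counts over $t$. Define $W_>$ with the reverse inequalities, and put $W=W_<+W_>$. Lemma 1, applied conditionally on the sampled coordinates, gives $\mathbb EW\le4n\le b$.

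If no sampled coordinate is dropped, then $Y=(1,\dots,1)$. Otherwise, let $j_t$ and $j_{t'}$ be dropped sampled coordinates of smallest and largest value. Since $m$ is a threshold mask,
$$Y_s=\mathbf 1\{v_{j_s}<v_{j_t}\}+\mathbf 1\{v_{j_s}>v_{j_{t'}}\}.$$
So $Y$ takes at most $1+W_<W_>\le W^2$ values on the vertices of $K$. By Jensen's inequality, its conditional Shannon entropy satisfies
$$H(Y\mid K,j_1,\dots,j_n)\le2\,\mathbb E\log W\le2\lambda.$$

*Prediction.* By the chain rule and the independence of the sampled coordinates, some deterministic $t\le n$ satisfies
$$H(Y_t\mid K,j_{\le t},Y_{<t})\le2\lambda/n.$$
For every $j$ in the layer define
$$\tilde m_j=\mathbb P\big(m_j(\epsilon)=1\mid K,j_{<t},Y_{<t}\big).$$
The coordinate $j_t$ is independent of $(\epsilon,K,j_{<t})$, and the binary entropy of $p$ is at least $2p(1-p)$. Hence
$$\sum_j\mu(j)\,\mathbb E(m_j-\tilde m_j)^2=\sum_j\mu(j)\,\mathbb E[\tilde m_j(1-\tilde m_j)]\le\lambda/n.\tag{7}$$

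Do this in every layer, and set $\tilde v=a_0+\sum_{i\notin I}\epsilon_ia_i$ and $\tilde u=\tilde m\odot\tilde v$.

*Checking the properties.* Property (A3) follows from Cauchy–Schwarz.

Given $K$ and the sampled coordinates, $\tilde u$ is determined by the label vectors of the layers. By Markov's inequality, with probability at least $1-Nb^{-7}\ge1-b^{-6}$ every layer has $W\le b^8$. This proves (A2).

For (A1), Hoeffding's inequality gives $\mathbb P(v_j^2>4\lambda s_j^2)\le b^{-2}$. Here we may attach an independent sign to $a_{0j}$, since that leaves the law of $|v_j|$ unchanged. Also, $v_j^2\le(b+1)s_j^2$ always. Together with (7), this yields
$$\mathbb E\|(m-\tilde m)\odot v\|^2\le(4\lambda^2/n+2/b)S^2.$$
Finally, $u-\tilde u=(m-\tilde m)\odot v+\tilde m\odot(v-\tilde v)$ and $\mathbb E\|v-\tilde v\|^2\le\rho S^2$. This proves (A1).

**Step 2: chaining.** Let $\rho_l=2^{-l}$ for $0\le l\le l_*=\lfloor\log_2b\rfloor$. Take independent uniform variables $U_i\in[0,1]$, and put $I_l=\{i:U_i\le\rho_l\}$. Let $\tilde u_l$ be the approximation from Step 1 for $I_l$, with coordinates sampled independently at each level.

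Write $\mathbb E'$ for expectation over all this auxiliary randomness, with $\epsilon$ fixed. Define
$$F_l=\frac1{\rho_lb}\,\mathbb E'\sum_{i\in I_l}\epsilon_i\psi_i(\tilde u_l).$$
Since $\tilde u_0=0$, we have $F_0=0$.

*The finest level.* The same formula with $u$ in place of $\tilde u_l$ gives $F$. Moreover, $\mathbb E'|I_l|^2\le2(\rho_lb)^2$. By Cauchy–Schwarz, (A1) and $\rho_{l_*}<2/b$,
$$\|F-F_{l_*}\|_{L^2}\le\sqrt2\,\|u-\tilde u_{l_*}\|_{L^2}\le C\lambda^{3/2}b^{-1/4}S.\tag{8}$$

*Consecutive levels.* Given $\epsilon$, $I_{l-1}$ and $\tilde u_{l-1}$, each element of $I_{l-1}$ lies in $I_l$ with probability $1/2$. Therefore
$$F_l-F_{l-1}=\frac{\mathbb E'Z_l}{\rho_lb},\qquad Z_l=\sum_{i\in I_l}\epsilon_i\big(\psi_i(\tilde u_l)-\psi_i(\tilde u_{l-1})\big).$$

Condition on the auxiliary randomness and on $(\epsilon_i)_{i\notin I_l}$. Because $I_l\subseteq I_{l-1}$, this fixes both lists from (A2), while the signs in $I_l$ remain uniform. For a fixed pair $x,x'$, the norm below has mean at most $\sqrt{|I_l|}\,\|x-x'\|$. The bounded differences inequality then gives
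$$\mathbb P\Big(\Big\|\sum_{i\in I_l}\epsilon_i(\psi_i(x)-\psi_i(x'))\Big\|>(1+\sqrt{2s})\sqrt{|I_l|}\,\|x-x'\|\Big)\le e^{-s}.$$
Take $s=38N\lambda$. When both lists satisfy the size bound in (A2), apply a union bound over their at most $b^{32N}$ pairs. Outside an event of total probability at most $3b^{-6}$, we obtain
$$\|Z_l\|\le C\sqrt{N\lambda|I_l|}\,\|\tilde u_l-\tilde u_{l-1}\|.$$
On the exceptional event, (A3) gives $\|Z_l\|\le2b\sqrt{b+1}\,S$.

Apply Cauchy–Schwarz under $\mathbb E'$, using $\mathbb E'|I_l|=\rho_lb\ge1$, and then apply (A1):
$$\|F_l-F_{l-1}\|_{L^2}\le C\sqrt{\frac{N\lambda}{\rho_lb}}\,\|\tilde u_l-\tilde u_{l-1}\|_{L^2}+\frac{5S}{b^{3/2}}\le C\sqrt N\lambda^2b^{-1/4}S.$$
Summing over the $l_*\le2\lambda$ levels and adding (8) proves (a).

**Part (b).** Let $\phi_i=\psi_i(m\odot(v-\epsilon_ia_i))$, which does not depend on $\epsilon_i$. Then
$$\Big\|bF-\sum_i\epsilon_i\phi_i\Big\|\le\sum_{i\ge1}\|a_i\|\le\sqrt b\,S.$$
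We have $\mathbb E\|\phi_i\|^2\le S^2$. For $i\ne j$,
$$\mathbb E[\epsilon_i\epsilon_j\langle\phi_i,\phi_j\rangle]=\mathbb E\langle D_j\phi_i,D_i\phi_j\rangle\le\|a_i\|\|a_j\|.$$
Hence $\mathbb E\|\sum_i\epsilon_i\phi_i\|^2\le2bS^2$, and (b) follows. ∎

### C.3 Proof of Lemma 3

Condition on the past. Write $w=w_t$, $B=B_t$, $v=\nabla L_B(w)$ and $u=m_t\odot v$, so that $\|u\|\le\|v\|$. We may assume $r>0$.

In scheme (F), take $\xi_t=\nabla L_{B_t'}(w+ru)-\nabla L(w+ru)$ and $e_t=\nabla L(w+ru)-\nabla L(w)$. The claims follow from Assumptions 1 and 2.

In schemes (Z) and (P), take $\xi_t=v-\nabla L(w)$ and $e_t=\nabla L_B(w+ru)-v$. The claims on $\xi_t$ are immediate, and $\|e_t\|\le r\Lambda\|v\|$. It remains to prove the second bound in each minimum in (3). Put
$$\Phi(x;z)=\nabla\ell(w+rx;z)-\nabla\ell(w;z),\qquad\bar\Phi(x)=\mathbb E_z\Phi(x;z).$$
Assumption 1 gives $\|\bar\Phi(u)\|\le r\beta\|v\|$.

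Draw $2b$ independent samples $z_i^{\pm}$ and independent signs $\epsilon_i$, and realize $B$ as $(z_i^{\epsilon_i})_{i\le b}$. The unused samples form an independent copy of $B$. The maps
$$\psi_i=\frac{\Phi(\cdot;z_i^+)-\Phi(\cdot;z_i^-)}{2r\Lambda}$$
are $1$-Lipschitz and vanish at zero, and
$$e_t-\bar\Phi(u)=2r\Lambda\;\mathbb E\Big[\frac1b\sum_i\epsilon_i\psi_i(u)\,\Big|\,B\Big].$$

Given the $2b$ samples, $v$ is affine in $\epsilon$, with $S^2=\mathbb E_\epsilon\|v\|^2$. The mask is a threshold mask in (Z) and is constant in (P). Jensen's inequality and Lemma 2 bound $\|e_t-\bar\Phi(u)\|_{L^2}$ by $Cr\Lambda\sqrt N\lambda^3b^{-1/4}\|v\|_{L^2}$ in (Z), and by $5r\Lambda b^{-1/2}\|v\|_{L^2}$ in (P). The triangle inequality completes the proof. ∎

### C.4 Proofs of Lemma 4, Theorem 5 and Corollary 6

Let $g=\nabla L(w_t)$, $p=g+e_t+\xi_t$ and $h=\eta\beta$. Smoothness gives
$$L(w_{t+1})\le L(w_t)-\eta\langle g,p\rangle+\frac{\eta h}2\|p\|^2.$$
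Since $\mathbb E_t\xi_t=0$,
$$2\,\mathbb E_t\langle g,p\rangle=\|g\|^2+\mathbb E_t\|g+e_t\|^2-\mathbb E_t\|e_t\|^2.$$
By convexity of the squared norm, $h\|p\|^2\le\|g+e_t\|^2+\frac h{1-h}\|\xi_t\|^2$. This step does not require $e_t$ and $\xi_t$ to be independent. Combining the three relations,
$$\mathbb E_tL(w_{t+1})\le L(w_t)-\frac\eta2\Big(\|g\|^2-\mathbb E_t\|e_t\|^2-\frac h{1-h}\mathbb E_t\|\xi_t\|^2\Big).\tag{9}$$

Lemma 3 and $\mathbb E_t\|\nabla L_{B_t}(w_t)\|^2\le\|g\|^2+\sigma^2/b$ now give Lemma 4. Lemma 3 also shows inductively that $\mathbb E\|w_t\|^2<\infty$, so all expectations are finite. Summing Lemma 4 over $t<T$ proves Theorem 5.

For Corollary 6, sum Lemma 4 from a time after which $\alpha_t$ and $\eta_t\beta$ are bounded away from $1$. Since $L$ is bounded below, the hypotheses give
$$\sum_{t<T}\eta_t\,\mathbb E\|\nabla L(w_t)\|^2=o\Big(\sum_{t<T}\eta_t\Big),$$
so the lower limit is zero. The last assertion follows because $\bar\beta(b)\to\beta$ as $b\to\infty$. ∎

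### C.5 Other Noise Conditions

**Filtered variance.** In scheme (F), suppose, as in the proof in [1], that $s^2=\sigma_\Omega^2/b$ bounds both the mean-square error of the filtered gradient and the variance of the descent gradient. With $\alpha=r\beta<1$,
$$\mathbb E_t\|e_t\|^2\le\alpha^2(\|g\|+s)^2\le\alpha\|g\|^2+\frac{\alpha^2}{1-\alpha}s^2.$$
So (9) gives a guarantee for all $r,\eta<1/\beta$. On the range of (1), its constants are $4,\ 4,\ 8/3$ in place of $4,\ 8,\ 4$.

**Expected residual.** In schemes (Z) and (P), the bound on $e_t$ did not use $\sigma$. Replace the variance bound by the condition of [4],
$$\mathbb E\|\nabla L_B(w)\|^2\le2A_1(L(w)-\inf L)+A_2\|\nabla L(w)\|^2+A_3.$$
Put $\kappa=r^2\bar\beta^2+h/(1-h)$ and $\Delta_t=\mathbb EL(w_t)-\inf L$, and assume $\kappa A_2<1$. Since $\mathbb E_t\|\xi_t\|^2\le\mathbb E_t\|\nabla L_{B_t}(w_t)\|^2$, (9) gives
$$\Delta_{t+1}\le(1+\eta\kappa A_1)\Delta_t-\frac\eta2(1-\kappa A_2)\,\mathbb E\|\nabla L(w_t)\|^2+\frac{\eta\kappa A_3}2.$$
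Summing with weights $(1+\eta\kappa A_1)^{-t-1}$ yields
$$\min_{t<T}\mathbb E\|\nabla L(w_t)\|^2\le\frac1{1-\kappa A_2}\Big[\frac{2(1+\eta\kappa A_1)^T\Delta_0}{\eta T}+\kappa A_3\Big].$$

## D Worst-Case Results: Proof of Theorem 7

In this appendix, $c_0$ and $c_1$ are positive constants depending only on $Q_p$. Put $V=G+\sigma/\sqrt b$.

**The samples.** Let $n\ge 2Tb^2$ be large, and index the $d=2^n$ coordinates by $\omega\in\{\pm1\}^n$. Define $\chi_i\in\mathbb R^d$ by $\chi_i(\omega)=\omega_i$. Let $\mathcal W$ be the span of the $\chi_i$, and let $\Pi$ be the orthogonal projection onto $\mathcal W^\perp$. Set
$$\gamma=\frac G{\sqrt d},\qquad\tau=\frac\sigma{2b\sqrt d},\qquad g=\gamma\mathbf 1,\qquad\zeta_i=b\tau\chi_i\ \ (1\le i\le n),\qquad\zeta_0=-\sum_{i=1}^n\zeta_i.$$
Then $g\in\mathcal W^\perp$ and $\|g\|=G$. For $z$ uniform on $\{0,\dots,n\}$, we have $\mathbb E\zeta_z=0$ and $\mathbb E\|\zeta_z\|^2\le\sigma^2/2$.

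Call a batch *clean* if it consists of $b$ distinct nonzero indices, and identify it with a set. The first $T$ batches are all clean with probability at least $1-Tb^2/(n+1)\ge1/2$.

**The filtered gradients.** For clean $B$, let $X_B=\sum_{i\in B}\chi_i$. The batch average of $g+\zeta_z$ is $g+\tau X_B$, whose Z-scores are $X_B/\sqrt b$. Its filtered version is
$$u_B=(\gamma+\tau X_B)\,\mathbf 1\{|X_B|>\theta\},$$
where $\theta$ is the $(k+1)$-st largest entry of $|X_B|$. The number $\theta$ does not depend on $B$ and has the parity of $b$.

Regard $\omega$ as uniformly random. Let $X$ and $Y$ be sums of $b$ and $b-1$ independent signs. By the central limit theorem, uniformly in $n\ge b$, the ratio $\theta/\sqrt b$ tends to the $Q_p$-quantile of the absolute value of a standard normal variable. This limit lies in $(0,\infty)$. The local and integral de Moivre–Laplace theorems therefore give, for $b\ge b_0$,
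$$\theta\ge c_0\sqrt b,\qquad\mathbb P(Y=\theta+1)\ge\frac{c_0}{\sqrt b},\qquad\mathbb P(|Y|\le\theta-1)\ge c_0,$$
$$\mathbb P(|X|>\theta)\ge c_0,\qquad\mathbb E[X^2;|X|>\theta]\ge c_0b,\qquad\mathbb E[X^2;|X|\le\theta]\ge c_0b.$$

**Separation.** Put $y_B=r\Pi u_B$. We claim that, for distinct clean batches $B$ and $B'$,
$$\|y_B\|\ge c_1rV,\qquad\|y_B-y_{B'}\|\ge c_1rb^{-1/4}V.\tag{10}$$

For the first bound, symmetry shows that $\Pi u_B=u_B-\varkappa X_B$ for a scalar $\varkappa$. The parts that are even and odd under $\omega\mapsto-\omega$ are orthogonal, so
$$\frac{\|\Pi u_B\|^2}d=\gamma^2\,\mathbb P(|X|>\theta)+(\tau-\varkappa)^2\,\mathbb E[X^2;|X|>\theta]+\varkappa^2\,\mathbb E[X^2;|X|\le\theta].$$
This is at least $c_0(\gamma^2+\tau^2b/2)$. Since $d\gamma^2=G^2$ and $d\tau^2b=\sigma^2/(4b)$, the first bound follows.

For the second, choose $i\in B\setminus B'$. Then $D_iu_{B'}=0$, and $D_i$ maps $\mathcal W$ to constants. Since $\|f\|^2\ge d\,\mathbb E(D_if)^2$ for every $f$,
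$$\|\Pi(u_B-u_{B'})\|^2\ge d\operatorname{Var}(D_iu_B).$$
Let $Y=X_B-\chi_i$. The function $D_iu_B$ vanishes where $|Y|\le\theta-1$. It equals $\frac12(\gamma+\tau(\theta+2))$ where $Y=\theta+1$. Hence
$$d\operatorname{Var}(D_iu_B)\ge\frac{c_0^2}{4\sqrt b}\,d\,(\gamma+\tau\theta)^2\ge\frac{c_0^2}{4\sqrt b}\Big(G+\frac{c_0\sigma}{2\sqrt b}\Big)^2.$$
This proves (10). We take $c=c_1/160$.

**A bump function.** For $\delta>0$ let
$$\Psi_\delta(y)=\langle g,y\rangle\big(1-\|y\|^2/\delta^2\big)_+^2.$$
It is continuously differentiable, and $\nabla\Psi_\delta(0)=g$. Both it and its gradient vanish for $\|y\|\ge\delta$. Direct differentiation gives $|\Psi_\delta|\le G\delta$, $\|\nabla\Psi_\delta\|\le5G$, and $\|\nabla^2\Psi_\delta\|\le20G/\delta$ inside the ball. So $\Psi_\delta$ is $20G/\delta$-smooth, as is any sum of translates whose open balls are disjoint.

We now construct losses with two properties. For all $w\in\mathcal W$, all $z$ and all clean $B$,
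$$\nabla\ell(w;z)=g+\zeta_z,\qquad\nabla L_B(w+ru_B)=\tau X_B.\tag{11}$$

**Case 1: $\Lambda b^{-1/4}\ge\beta$.** Let $\delta=40G/\Lambda$. The hypothesis $G\le\underline\alpha V$ gives $2\delta\le c_1rb^{-1/4}V$. By (10), the open balls of radius $\delta$ around the points $y_B$ are disjoint and do not contain $0$.

Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(x)=\min\{G,(G+\beta x/2)_+\}$. It is $\beta/2$-smooth, and $\inf\varphi=-G^2/\beta$. Set
$$\ell(w;z)=\varphi\big(\langle g,w\rangle/G\big)+\langle\zeta_z,w\rangle-\sum_{B\text{ clean},\ z\in B}\Psi_\delta(\Pi w-y_B).$$
Each of these losses has smoothness at most $\beta/2+\Lambda/2\le\Lambda$.

A given bump occurs in a fraction $\pi_n=b/(n+1)$ of the losses, and at most one bump is active at any point. Bump gradients lie in $\mathcal W^\perp$, while $\zeta_z\in\mathcal W$. It follows that:

- $L$ has smoothness at most $\beta/2+\pi_n\Lambda/2$.
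- The gradient variance is at most $\sigma^2/2+25\pi_nG^2$.
- $L(0)-\inf L\le G^2/\beta+\pi_nG\delta$.

For large $n$, all requirements of the theorem hold.

The first identity in (11) holds because $\Pi w=0$ and $\langle g,w\rangle=0$ on $\mathcal W$. For the second, note that
$$\langle g,w+ru_B\rangle=r\gamma^2\,\#\{\omega:|X_B(\omega)|>\theta\}\ge0,$$
so the term involving $\varphi$ has gradient $g$ at the perturbed point. Also, $\Pi(w+ru_B)=y_B$. Every $z\in B$ carries the bump centered there, and this bump contributes $-g$.

**Case 2: $\Lambda b^{-1/4}<\beta$.** Let $\delta=20G/\beta$, so that $\delta\le c_1rV$. Set
$$\ell(w;z)=\Psi_\delta(\Pi w)+\langle\zeta_z,w\rangle.$$
These losses are $\beta$-smooth, the variance is at most $\sigma^2/2$, and $L(0)-\inf L\le G\delta=20G^2/\beta$. The identities (11) hold because $\nabla\Psi_\delta(0)=g$ and $\|y_B\|\ge\delta$.

**The trajectory.** Start at $w_0=0$. Suppose $w_t\in\mathcal W$ and $B_t$ is clean. By (11), the filtered gradient is $u_{B_t}$, and
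$$w_{t+1}=w_t-\eta_t\tau X_{B_t}\in\mathcal W.$$
With probability at least $1/2$, all of $w_0,\dots,w_T$ therefore lie in $\mathcal W$, where $\nabla L=g$. ∎

**Proof of Remark 8.** Use Case 1 with $G=\sigma/\sqrt b$. At every point, $\|\nabla L\|\le6G$ and $\|\nabla L_B\|_{L^2}\le7G$. Filtering does not increase norms, so the filtered variance hypothesis of [1] holds with $\sigma_\Omega^2/b=169G^2$.

Fix $r,\eta>0$ with $8\beta^2r^2+4\eta\beta\le1/700$. Then take $\Lambda$ so large that Case 1 applies and $\underline\alpha\ge1$. The right side of (1) is at most $80G^2/(\beta\eta T)+G^2/4$, while its left side is at least $G^2/2$. Thus (1) fails for $T>320/(\beta\eta)$. ∎
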